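# A Short Proof of First-Order Consistency for the Gauss-Newton Decomposition Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Gauss-Newton decomposition algorithm of Bürger et al. selects the integer variables of a Mixed-Integer Non-Linear Program (MINLP) by solving a Mixed-Integer Quadratic Program (MIQP) built at the relaxed solution. Its main guarantee is local: if the selected and the optimal integer point are close to the relaxed solution, the loss in the objective is at most quadratic in their distances from it. We give a short proof under the original assumptions on the nonlinear problem. These are twice continuously differentiable data, a unique unperturbed solution, the Mangasarian-Fromovitz condition, locally uniformly bounded feasible sets, and a directional second-order sufficient condition. The proof uses linear programming, the inverse function theorem, Taylor's formula and one compactness argument, and it invokes no perturbation theorem. It covers every positive semidefinite Hessian approximation and needs no further assumption on the quadratic subproblem.

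*Key words:* Mixed-integer optimal control; parametric optimization; error bounds

## 1 Introduction

### 1.1 Background and motivation

MINLPs from optimal control are often solved approximately in three steps (Sager, 2009). One solves the continuous relaxation, selects an integer point, and reoptimizes the continuous variables. For the second step, Bürger et al. (2023) proposed an MIQP with linearized constraints and a convex quadratic objective. Their main result, Theorem 2, bounds the resulting loss locally by squared distances from the relaxed solution.

The bound follows quickly once the value functions of the Non-Linear Program (NLP) and the Quadratic Program (QP) with fixed integer variables are known to agree up to a quadratic error. The difficulty lies in this agreement. The original proof obtains it by applying Theorem 5.53 of Bonnans and Shapiro (2013) twice. Here we prove it directly.

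### 1.2 Relevant literature

Expansions of the optimal value along a path of parameters, with nonunique multipliers, are due to Gauvin and Janin (1988), Shapiro (1988), and Auslender and Cominetti (1990). The usual route, presented in Bonnans and Shapiro (2013), derives an upper estimate, deduces Lipschitz stability of the solutions, and then expands the value.

Nurkanović (2026, Lemma 1) recently gave a more direct comparison of the NLP and the QP for a local solution branch. It assumes linearly independent active constraint gradients, the strong second-order sufficient condition and a positive definite Hessian approximation. It rests on a cited theorem on Lipschitz continuity of primal-dual solutions. The value function is differentiable in that setting, which need not be so in the setting of Bürger et al. (see Section 4.1).

The devices we use are classical. The feasibility correction in Lemma 2 follows the idea of Mangasarian and Fromovitz (1967). Lemma 3 uses the normalized sequences familiar from second-order sufficiency proofs (Fiacco and McCormick, 1968) and from the sensitivity literature above. Its quadratic term with growing weight comes from augmented Lagrangian theory (Hestenes, 1969). The closest precedent is Rockafellar (1974), where a second-order condition for one fixed multiplier yields a quadratic minorant of the perturbation function. The final comparison of the two minimizers is that of Bürger et al.

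### 1.3 Contribution

Our contribution is the proof, which works under the assumptions of Section 2.2 and rests on three observations.

1. A single basic solution of the linearized problem gives the upper bounds for both the QP and the NLP. The lower bound for the QP is immediate.
2. The lower bound for the NLP requires neither an upper estimate nor Lipschitz stability of solutions. Negating it produces a term of growing weight, which forces the limiting direction to leave the parameter unchanged.
3. The dual linearized problem has only finitely many solution sets. Hence the constants are uniform over all directions satisfying the second-order condition, and no paths are needed.

### 1.4 Outline

Section 2 fixes the problems and assumptions, and Section 3 contains the complete proof. Section 4 compares the result with the original statement. Section 5 concludes.

## 2 Problem formulation

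### 2.1 Value functions

Write $w=(y,z)\in\mathbb R^{n_y}\times\mathbb R^{n_z}$. We fix norms for $y$ and $z$ and set $\|w\|=\|y\|+\|z\|$. Let $F,G,H$ be twice continuously differentiable, with $F$ scalar, and define

$$J_{\rm NLP}(y):=\inf_z\,\{F(w):\ G(w)=0,\ H(w)\le0\}.\tag{1}$$

We call $w$ *feasible* if it satisfies the constraints in (1). The MINLP minimizes $J_{\rm NLP}$ over a set $Y$. In the algorithm, $Y$ consists of the integer points of a polyhedron, but we allow any $Y\subset\mathbb R^{n_y}$.

Let $(y^*,z^*)$ be the relaxed solution. After translating the variables and $Y$, and subtracting a constant from $F$, we may assume

$$(y^*,z^*)=0,\qquad F(0)=0.$$

Let $F',G',H'$ be the Jacobians at $0$, and let $\mathbb A:=\{i:H_i(0)=0\}$ be the active set. For a positive semidefinite matrix $B$, such as the Gauss-Newton Hessian, define

$$J_{\rm QP}(y):=\inf_z\,\{F'w+\tfrac12w^\top Bw:\ G'w=0,\ H(0)+H'w\le0\}.\tag{2}$$

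The MIQP minimizes $J_{\rm QP}$ over $Y$. We compare (1) and (2) through the Linear Program (LP)

$$J_{\rm LP}(y):=\inf_z\,\{F'w:\ G'w=0,\ H_i'w\le0\ \ (i\in\mathbb A)\}.\tag{3}$$

### 2.2 Assumptions

For $\lambda=(\mu,\nu)$, let $L(w,\lambda):=F(w)+\mu^\top G(w)+\nu^\top H(w)$. The multipliers form the polyhedron

$$\Lambda:=\{\lambda:\ \nabla_zL(0,\lambda)=0,\ \nu\ge0,\ \nu_i=0\ \ (i\notin\mathbb A)\}.$$

**Assumption 1.**

- **(A1)** At $y=0$, problem (1) has the unique optimal solution $z=0$.
- **(A2)** The Mangasarian-Fromovitz condition holds there. That is, $\frac{\partial G}{\partial z}(0)$ has full row rank, and some $v=(0,v_z)$ satisfies $G'v=0$ and, after scaling, $H_i'v\le-1$ for all $i\in\mathbb A$.
- **(A3)** $\Lambda$ is nonempty.
- **(A4)** For all sufficiently small $y$, the feasible sets of (1) lie in a common bounded set.

The dual of (3) is

$$\max_{\lambda\in\Lambda}\ \nabla_yL(0,\lambda)^\top y,\tag{4}$$

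and we denote its solution set by $S(y)$. The critical cone is

$$\mathcal C:=\{h\in\mathbb R^{n_z}:\ e=(0,h)\text{ satisfies }F'e\le0,\ G'e=0,\ H_i'e\le0\ \ (i\in\mathbb A)\}.$$

The *second-order condition in direction $y$* reads:

$$\text{for each }h\in\mathcal C\setminus\{0\}\text{ there is }\lambda\in S(y)\text{ with }h^\top\nabla^2_{zz}L(0,\lambda)\,h>0.\tag{5}$$

Let $D$ be the set of all $y$ for which (5) holds.

Conditions (A1)–(A3) are assumptions (1)–(3) in Theorem 1 of Bürger et al. (2023). Condition (5) is their assumption (4), and (A4) is part of their assumption (5).

## 3 Approximation properties

Assumption 1 holds throughout this section. We use three textbook facts on linear programming (Schrijver, 1986).

- If an LP and its dual are feasible, then both have solutions and their values agree.
- The solution set of a solvable LP is a face of its feasible polyhedron, and a polyhedron has finitely many faces.
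- A solvable LP with constraints $Ex=b$, $x\ge0$ has a basic solution that is optimal. Here *basic* means that the nonzero entries of $x$ belong to linearly independent columns of $E$.

### 3.1 Estimates for the parametric problems

**Lemma 1.** *The sets $S(y)$ are nonempty, only finitely many of them are distinct, and*

$$\nabla_wL(0,\lambda)^\top w=J_{\rm LP}(y)\qquad\text{for all }w=(y,z)\text{ and }\lambda\in S(y).\tag{6}$$

*Moreover, there is a $K$ such that, for every $y$, problem (3) has a solution $\bar w=(y,\bar z)$ with $\|\bar w\|\le K\|y\|$. In particular, $J_{\rm LP}(y)=O(\|y\|)$.*

**Proof.** By (A2), we can solve $G'w=0$ for $z$ and then add a large multiple of $v$, so (3) is feasible. Its dual (4) is feasible by (A3). Thus both are solvable with equal values, which gives (6) since $\nabla_zL(0,\lambda)=0$. Each $S(y)$ is one of the finitely many faces of $\Lambda$.

Splitting $z=z^+-z^-$ and adding slack variables turns the constraints of (3) into $Ex=Qy$, $x\ge0$, with fixed matrices $E$ and $Q$. There are finitely many sets of independent columns of $E$. Hence a basic optimal solution has the form $x=Ty$, with $T$ from a fixed finite list of matrices. This gives $K$. □

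**Lemma 2.** *There is a $C>0$ such that, for all sufficiently small $y$,*

$$J_{\rm LP}(y)\le J_{\rm QP}(y)\le J_{\rm LP}(y)+C\|y\|^2,\tag{7}$$

$$J_{\rm NLP}(y)\le J_{\rm LP}(y)+C\|y\|^2.\tag{8}$$

**Proof.** Problem (2) contains all constraints of (3), and $B\succeq0$. This gives the first inequality in (7). For small $y$, the point $\bar w$ of Lemma 1 also satisfies the constraints of (2) with $i\notin\mathbb A$, because $H_i(0)<0$. Inserting it into (2) gives the second.

For (8), use (A2) to choose a right inverse $R$ of $G'$ whose $y$-rows vanish, and set

$$\Psi(w):=w+R\,\big(G(w)-G'w\big).$$

This map fixes $0$, has the identity as its Jacobian there, preserves $y$, and satisfies $G'\Psi(w)=G(w)$. By the inverse function theorem, it has a twice continuously differentiable local inverse $\Phi$. Then $\Phi$ also fixes $0$, has the identity as its Jacobian there, and preserves $y$. By Taylor's formula, there is an $M>0$ such that, for small $w$ and $i\in\mathbb A$,

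$$G(\Phi(w))=G'w,\qquad H_i(\Phi(w))\le H_i'w+M\|w\|^2,\qquad F(\Phi(w))\le F'w+M\|w\|^2.$$

Now take

$$w:=\bar w+tv,\qquad t:=M(K+1)^2\|y\|^2.$$

For small $y$ we have $\|tv\|\le\|y\|$, hence $M\|w\|^2\le t$. Therefore

$$G(\Phi(w))=0,\qquad H_i(\Phi(w))\le-t+t=0\quad(i\in\mathbb A),$$

and the inactive constraints hold by continuity. So $\Phi(w)$ is feasible and has first component $y$. Its objective value is at most $J_{\rm LP}(y)+t\,(F'v+1)$, which proves (8). □

**Lemma 3.** *There is a $k\in\mathbb N$ such that every feasible $w=(y,z)$ with $y\in D$ and $\|y\|\le1/k$ satisfies*

$$F(w)\ge J_{\rm LP}(y)-k\|y\|^2.\tag{9}$$

**Proof.** Otherwise, for every $k$ there is a feasible $w_k=(y_k,z_k)$ with $y_k\in D$, $\|y_k\|\le1/k$ and

$$F(w_k)+k\|y_k\|^2<J_{\rm LP}(y_k)=O(\|y_k\|).\tag{10}$$

The strict inequality excludes $w_k=0$. By (A4), the sequence is bounded. Each cluster point is a feasible point $(0,z)$ with $F(0,z)\le0$, and so equals $0$ by (A1). Thus $w_k\to0$. By Lemma 1 and compactness, along a subsequence,

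$$S(y_k)=S\ \text{ is constant},\qquad w_k/\|w_k\|\to e=(d,h),\qquad\|e\|=1.$$

Let $\lambda\in S$. Feasibility, Taylor's formula, $L(0,\lambda)=0$ and (6) give

$$F(w_k)\ge L(w_k,\lambda)=J_{\rm LP}(y_k)+\tfrac12w_k^\top\nabla^2_{ww}L(0,\lambda)\,w_k+o(\|w_k\|^2).$$

We insert this into (10) and divide by $\|w_k\|^2$:

$$k\,\frac{\|y_k\|^2}{\|w_k\|^2}+\tfrac12\,e^\top\nabla^2_{ww}L(0,\lambda)\,e\le o(1).$$

The first term is thus bounded while $k\to\infty$, so $d=0$ and $h\ne0$. That term is also nonnegative, so

$$h^\top\nabla^2_{zz}L(0,\lambda)\,h\le0\qquad\text{for every }\lambda\in S.$$

Finally, divide $G(w_k)=0$, $H_i(w_k)\le0$ $(i\in\mathbb A)$ and $F(w_k)\le O(\|y_k\|)$ by $\|w_k\|$. Since $d=0$, the limits show that $h\in\mathcal C$. As $S=S(y_k)$, this contradicts (5) for $y_k\in D$. □

### 3.2 Implications for the decomposition algorithm

We display $y^*$ again in the following statements, for comparison with the original ones.

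**Corollary 1.** *Let Assumption 1 hold and let $B\succeq0$. There are $C_1,\epsilon_1>0$, independent of $Y$, such that for $\|y-y^*\|<\epsilon_1$ the value $J_{\rm QP}(y)$ is finite and*

$$J_{\rm NLP}(y)\le J_{\rm QP}(y)+C_1\|y-y^*\|^2,\tag{11}$$

$$J_{\rm QP}(y)\le J_{\rm NLP}(y)+C_1\|y-y^*\|^2\qquad\text{if }y\in D.\tag{12}$$

**Proof.** Set $C_1:=C+k$ and take $\epsilon_1\le1/k$ so small that Lemma 2 applies. Finiteness follows from (7), and (11) follows from (7) and (8). Taking the infimum over $z$ in (9) and using (7) gives (12). □

**Theorem 1.** *Let Assumption 1 hold, let $B\succeq0$, and let $C_1,\epsilon_1$ be any constants with the properties in Corollary 1. Let $y^{**}$ minimize $J_{\rm QP}$ over $Y$, and let $y^\circ$ minimize $J_{\rm NLP}$ over $Y$. Suppose that both points are at distance less than $\epsilon_1$ from $y^*$, and that the second-order condition (5) holds for $y^\circ$. Then*

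$$|J_{\rm NLP}(y^{**})-J_{\rm NLP}(y^\circ)|\le C_1\big(\|y^*-y^{**}\|^2+\|y^*-y^\circ\|^2\big).\tag{13}$$

**Proof.** We use, in this order, the optimality of $y^\circ$, (11), the optimality of $y^{**}$, and (12):

$$\begin{aligned}
J_{\rm NLP}(y^\circ)\le J_{\rm NLP}(y^{**})
&\le J_{\rm QP}(y^{**})+C_1\|y^*-y^{**}\|^2\\
&\le J_{\rm QP}(y^\circ)+C_1\|y^*-y^{**}\|^2\\
&\le J_{\rm NLP}(y^\circ)+C_1\big(\|y^*-y^{**}\|^2+\|y^*-y^\circ\|^2\big).
\end{aligned}$$

Since $J_{\rm QP}(y^{**})$ is finite, so are all terms, and (13) follows. □

## 4 Discussion

### 4.1 On the strength of the result

If (5) holds for all $y$ near $y^*$, then (11) and (12) together are the two-sided estimate (44) of Bürger et al. (2023). Theorem 1 then gives their Theorem 2, with the same constant as in that estimate. For the theorem itself, we need (5) only in the direction of $y^\circ$.

As in the original, closeness of $y^{**}$ and $y^\circ$ to $y^*$ is a hypothesis. For a fixed finite $Y$, a bound of the form (13) would be trivial if its constant could depend on $Y$. Our constants do not, and the proof never uses discreteness.

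Nonunique multipliers and nonsmooth value functions are included. For example, minimizing $z$ subject to $y\le z$, $-y\le z$ and $z\le1$ satisfies Assumption 1 at $0$. Condition (5) holds for all $y$ because $\mathcal C=\{0\}$, and $J_{\rm NLP}(y)=|y|$ near $0$. An argument based on Lipschitz gradients of the value function cannot cover this case.

### 4.2 On the Hessian approximation

The original Corollary 1 also assumes that the QP has a unique solution at $y^*$ and satisfies its own second-order condition. For $B=0$, the latter fails whenever $\mathcal C\ne\{0\}$. Estimate (7) needs neither assumption.

It also avoids transferring boundedness of the feasible sets from the NLP to the QP. The original proof uses this transfer, but it can fail: the constraint $z^2-1\le0$ linearizes at $z=0$ to $-1\le0$.

### 4.3 On the stability of solutions

The perturbation theorem quoted in the original also asserts Lipschitz stability of solutions. We did not need this, but it follows from the same argument. Add $\|z\|^2/k$ to the right-hand side of (9). In the proof of Lemma 3, the extra term $\|z_k\|^2/k$ tends to zero by (A4) and is $o(\|w_k\|^2)$, so every step remains valid. Together with (8), this gives $\|z\|^2\le k(k+C)\|y\|^2$ for every optimal solution $z$ of (1) at a sufficiently small $y\in D$.

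## 5 Conclusion and future work

We proved the local first-order consistency bound of the Gauss-Newton decomposition algorithm from three elementary lemmas. The proof uses the original assumptions on the NLP and only positive semidefiniteness of the Hessian approximation. The constant in Lemma 3 comes from compactness and is not explicit. Controlling it under refinement of the control grid, as a convergence theory would require, is not addressed here.

## References

A. Auslender and R. Cominetti. First and second order sensitivity analysis of nonlinear programs under directional constraint qualification conditions. *Optimization*, 21:351–363, 1990.

J. F. Bonnans and A. Shapiro. *Perturbation Analysis of Optimization Problems*. Springer, 2013. First published 2000.

A. Bürger, C. Zeile, A. Altmann-Dieses, S. Sager, and M. Diehl. A Gauss-Newton-based decomposition algorithm for nonlinear mixed-integer optimal control problems. *Automatica*, 152:110967, 2023. Statement and equation numbers refer to the preprint.

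A. V. Fiacco and G. P. McCormick. *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*. Wiley, 1968.

J. Gauvin and R. Janin. Directional behaviour of optimal solutions in nonlinear mathematical programming. *Mathematics of Operations Research*, 13(4):629–649, 1988.

M. R. Hestenes. Multiplier and gradient methods. *Journal of Optimization Theory and Applications*, 4:303–320, 1969.

O. L. Mangasarian and S. Fromovitz. The Fritz John necessary optimality conditions in the presence of equality and inequality constraints. *Journal of Mathematical Analysis and Applications*, 17:37–47, 1967.

A. Nurkanović. Real-time nonlinear mixed-integer model predictive control with horizon-tail relaxations. arXiv:2611.09187, 2026.

R. T. Rockafellar. Augmented Lagrange multiplier functions and duality in nonconvex programming. *SIAM Journal on Control*, 12(2):268–285, 1974.

S. Sager. Reformulations and algorithms for the optimization of switching decisions in nonlinear optimal control. *Journal of Process Control*, 19(8):1238–1247, 2009.

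A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

A. Shapiro. Sensitivity analysis of nonlinear programs and differentiability properties of metric projections. *SIAM Journal on Control and Optimization*, 26(3):628–645, 1988.
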